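# The heaviest cluster in a random medium and the behaviour of its summands

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent weights with a common log-concave density are placed on a cube of side $N$ in $\mathbb Z^d$. We prove that the largest total weight of a connected set of $k$ sites has Gumbel fluctuations whenever $k\to\infty$ and $\log k=o(\sqrt{\log N})$. The same holds for self-avoiding paths when $k\to\infty$ and $\sqrt k\log k=o(\log N)$. It also holds for sets of unrestricted size when the greedy growth constant is negative and the weights can be positive. The centring constants are quantiles. When $k\to\infty$ and $k=o(\log N)$, all the summands of the optimal set lie within $O(\log k)$ tilted standard deviations of one value. The main tool is a Tauberian theorem for convex functions of the weights with suitably bounded partial derivatives: where the Chernoff bound tends to zero and is correct on the logarithmic scale, the overshoot is asymptotically exponential.

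## 1 Introduction

### 1.1 Context and scope

Attach independent copies $X_v$ of a light-tailed random variable $X$ to the sites of $\mathbb Z^d$. Write $S(A):=\sum_{v\in A}X_v$ and

$$M_{N,k}:=\max\{S(A):\ A\subset\{1,\dots,N\}^d\text{ connected},\ |A|=k\}.\tag{1}$$

As $N$ and $k$ grow, what is the limit law of $M_{N,k}$, and what do the summands of the optimal set look like?

For $d=1$, the optimal set is the steepest segment of length $k$ of a random walk. When $k\sim c\log N$, the law of large numbers is due to Erdős and Rényi [12] and the limit distribution to Komlós and Tusnády [24]. When $k=o(\log N)$ and $X$ is unbounded above, the slope tends to infinity. Broniatowski and Cao [7] gave conditions under which all the terms of a sum conditioned on a diverging mean are close to that mean. This is the democratic localization of Frisch and Sornette [13], and [7] relates it to the oblique segments of a walk. The formation of high aggregates also motivates the Gibbs principles of [5]. In these conditional results the index set of the sum is fixed in advance.

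For $d\ge2$ an aggregate also chooses its shape. Limit laws are known when the shapes are cubes or rectangles [20, 21]. The maximum over all connected sets is the scan statistic for an anomaly of unknown shape, for which [2, 3] study detection thresholds. The maximum over connected sets containing the origin is the weight of the greedy lattice animal, whose linear growth is proved in [9, 14, 10]. For unrestricted size, Dembo, Gandolfi and Kesten [10] found a subcritical phase in which the maximum has order $\log N$; see also [16]. We know of no earlier limit law, in dimension $d\geq2$, for (1) with $k\to\infty$ or for this light-tailed subcritical maximum.

The usual proofs start from an exact tail expansion. None is available here, since exponentially many overlapping sets compete, and even their number is not known asymptotically in the plane. A Gumbel law needs less. If $F$ is the maximum in a small cube, it is enough that, at the relevant level $x$ and for some $\lambda>0$,

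$$\frac{P(F>x+h/\lambda)}{P(F>x)}\longrightarrow e^{-h}\qquad\text{for all }h\in\mathbb R.\tag{2}$$

Van der Hofstad and Kager [17] treated the largest percolation cluster through such a ratio theorem, using Kesten's method of local patterns [23]. Being a percolation cluster depends only on a set and its boundary, whereas being optimal involves every competitor. We obtain (2) from a different principle, which uses no geometry. For convex functions of the weights whose partial derivatives are suitably bounded, logarithmic accuracy of the Chernoff bound already implies (2). The geometry is then needed only on the logarithmic scale.

Section 2 fixes the hypotheses. Section 3 states the general principle, and Section 4 the results on clusters of a given size. Section 5 applies them to clusters of unrestricted size. The proofs are in the Appendix.

## 2 Notation and hypotheses

Throughout, $X$ has a density which vanishes outside an open interval and on that interval satisfies

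$$p=e^{-(g+q)},\qquad g\text{ convex},\quad q\text{ bounded and measurable}.\tag{H}$$

The log-concave case is $q=0$. It includes the normal, exponential and uniform laws, and the gamma and Weibull laws with shape at least $1$.

Let $x^*\le\infty$ be the right end of the support. Under (H), the set $\mathcal D:=\{t:Ee^{tX}<\infty\}$ is an open interval containing $0$. The function

$$I(a):=\sup_{t\ge0}\big(ta-\log Ee^{tX}\big)$$

tends to infinity as $a\uparrow x^*$.

Fix $d\ge1$. Two cases are treated together. In the *animal case*, a **cluster** is a finite nonempty connected subset of $\mathbb Z^d$. In the *path case*, it is the set of sites of a finite self-avoiding path. Put

$$\Delta(k):=(\log k)^2\ \text{ for animals},\qquad \Delta(k):=\sqrt k\,\log k\ \text{ for paths}.\tag{3}$$

A *shape* is a cluster modulo translations. For some $\kappa=\kappa(d)$, at most $\kappa^m$ connected sets of size $m$ contain a given site.

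In both cases $M_{N,k}$ is the maximum (1) over clusters; the optimal cluster is almost surely unique. Let $G_k$ be the largest weight of a cluster of size $k$ containing the origin. For $k=k_N$ with $k^2<N$, define $b_N$ by

$$P(M_{k^2,k}>b_N)=(k^2/N)^d.\tag{4}$$

The positive constants $c,C$ may change from line to line. They depend only on $p$, $d$ and the bounds fixed in the statement being proved.

## 3 Large exceedances of convex functions of the summands

**Theorem 1.** *Assume* (H) *and let $T\subset\mathcal D$ be compact. For each $j$, let $F_j$ be a convex function on $\mathbb R^{n_j}$, evaluated at independent copies of $X$. Let $x_j\in\mathbb R$ and $\lambda_j>0$, and suppose that the partial derivatives of $\lambda_jF_j$ lie in $T$ almost everywhere. If*

$$R_j:=\lambda_jx_j-\log Ee^{\lambda_jF_j}\to\infty\qquad\text{and}\qquad-\log P(F_j>x_j)\sim R_j,\tag{5}$$

*then for every real $h$,*

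$$\frac{P(F_j>x_j+h/\lambda_j)}{P(F_j>x_j)}\to e^{-h}.$$

There is no restriction on $n_j$, and $\lambda_j$ may tend to $0$. In particular, $F_j$ may be the maximum of $S(A)$ over any finite family of finite sets, provided (5) holds and $\lambda_j$ stays in a compact subset of $\mathcal D$. Since $P(F_j>x_j)\le e^{-R_j}$ always holds, the second condition in (5) only asks for a rough lower bound.

**Remark.** Convexity cannot be dropped. For $EX<a<x^*$, the function $\min(X_1+\dots+X_n,\,na+1)$ satisfies the other hypotheses at $x=na$, but its overshoot is at most $1$.

For Gaussian weights, Theorem 1 can be deduced from Ehrhard's inequality [11], and Chen [8] proved a related convexity property of Gaussian moment generating functions. The proof below moves each weight slightly, in a way determined by the weights already revealed. Such triangular maps are familiar from transport inequalities [27]. The new point is that convexity, with the Chernoff bound, forces the first-order change of $F$ under this map to be nearly deterministic.

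## 4 Heaviest clusters of a given size

**Proposition 2.** *Assume* (H). *The limits*

$$\gamma:=\lim_k\frac{EG_k}k,\qquad J(a):=-\lim_k\frac1k\log P(G_k>ka)\quad(a<x^*)$$

*exist. The function $J$ is convex, vanishes exactly on $(-\infty,\gamma]$, and tends to infinity at $x^*$. It is continuously differentiable on $(\gamma,x^*)$. For $a$ in this interval and every real $h$,*

$$\frac{P(G_k>ka+h)}{P(G_k>ka)}\to e^{-J'(a)h}.$$

The constant $\gamma$ is the greedy growth constant of [14, 10].

**Theorem 3.** *Assume* (H), *$\liminf k/\log N>0$ and $\Delta(k)=o(\log N)$. Define $a_N$ by $kJ(a_N)=d\log N$, and set $\lambda_N:=J'(a_N)$. Then*

$$P\big(\lambda_N(M_{N,k}-b_N)\le h\big)\to\exp(-e^{-h})\qquad\text{for all }h\in\mathbb R,\tag{6}$$

*and $b_N=ka_N+O(\Delta(k)/\lambda_N)$.*

For $k\sim c\log N$ this gives the Erdős–Rényi law $M_{N,k}/k\to a$ in probability, where $J(a)=d/c$, with Gumbel fluctuations of order one. For animals, $k$ may also exceed every power of $\log N$.

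The next result covers smaller sizes, where the mean weight of the optimal cluster tends to $x^*$.

**Theorem 4.** *Assume that $p$ is log-concave, $k\to\infty$ and $k=o(\log N)$. Set $a_N:=b_N/k$; then $a_N\to x^*$. Let $\lambda_N$ be such that the tilted density, proportional to $e^{\lambda_Nx}p(x)$, has mean $a_N$. Let $\sigma_N^2$ be its variance.*

*(i) The convergence* (6) *holds.*

*(ii) Put $\epsilon_N:=C_d\,\sigma_N\log k$, with $C_d$ a sufficiently large constant depending only on $d$. With probability tending to $1$, every weight of the optimal cluster lies in $(a_N-\epsilon_N,a_N+\epsilon_N)$.*

*(iii) Suppose also that $I(a_N-\epsilon_N)-\log k\to\infty$. Then the total variation distance between the law of the optimal shape and the uniform law on the $c_k$ shapes of size $k$ tends to $0$. Moreover $N^dc_k\,P(X_1+\dots+X_k>b_N)\to1$.*

By passing to subsequences, Theorems 3 and 4 give Gumbel fluctuations for log-concave $p$ whenever $k\to\infty$ and $\Delta(k)=o(\log N)$. We do not obtain $b_N$ in closed form. In the range of (iii), doing so with error $o(1/\lambda_N)$ would amount to counting the shapes asymptotically.

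**Example.** Let $P(X>x)=e^{-x^\alpha}$ with $\alpha>1$. Laplace's method gives $I(a)\sim a^\alpha$ and $\sigma_N^2\asymp a_N^{2-\alpha}$; see [5]. The bounds

$$P(X>a_N)^k\le(k^2/N)^d\le k^{2d}\kappa^ke^{-kI(a_N)}$$

yield $a_N\sim(d\log N/k)^{1/\alpha}$ in Theorem 4. If $k(\log k)^2=o(\log N)$, then $\epsilon_N=o(a_N)$ and the optimal shape is asymptotically uniform. If $\alpha>2$ and $k(\log k)^{2\alpha/(\alpha-2)}=o(\log N)$, then also $\epsilon_N\to0$.

## 5 Application

Charge a price $u$ for each site and leave the size free:

$$H_N:=\max\{S(A)-u|A|:\ A\subset\{1,\dots,N\}^d\text{ a cluster}\}.$$

For $d=1$ this is the maximal segmental score, whose Gumbel law is due to Iglehart [18] and Karlin and Dembo [22]. For animals in dimension $d\ge2$ and $\gamma<u<x^*$, it is shown in [10] that $H_N$ has order $\log N$. Put

$$\Lambda(t):=\sup_{a<x^*}\big(ta-J(a)\big),\qquad t\ge0.$$

**Theorem 5.** *Assume* (H) *and $\gamma<u<x^*$. The equation $\Lambda(\theta)=\theta u$ has a unique positive root $\theta$. There are constants*

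$$\tilde b_N=\frac d\theta\log N+O\big(\Delta(\log N)\big)$$

*such that $P\big(\theta(H_N-\tilde b_N)\le h\big)\to\exp(-e^{-h})$ for all real $h$.*

## 6 Appendix

### 6.1 A one-dimensional lemma

Enlarge $T$ to an interval $[t_-,t_+]\subset\mathcal D$ containing $0$. Fix $r\in(1,2]$ with $rT\subset\mathcal D$.

Let $p_0$ be the density proportional to $e^{-g}$, so that $p\asymp p_0$, and let $P_0$ be its distribution function. For $j\in\mathbb Z$ define $y_j$ by $P_0(y_j)=2^j/(1+2^j)$. The *cell* $K_j:=(y_j,y_{j+1})$ has length $\ell_j$.

The function $w:=p_0\circ P_0^{-1}$ is positive and concave on $(0,1)$, because $w'=-g'\circ P_0^{-1}$. Hence $w(s)/s$ is nonincreasing, $w(s)/(1-s)$ is nondecreasing, and $w(s)\ge c\min(s,1-s)$. In particular $p_0$ varies by a factor at most $2$ on each cell. Therefore, uniformly in $j$,

$$p\asymp2^{-|j|}/\ell_j\ \text{ on }K_j,\qquad\ell_{j+1}\asymp\ell_j,\qquad\ell_j\le C.\tag{7}$$

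Hardy's inequality reads $\int_0^1(f-f(\tfrac12))^2ds\le4\int_0^1\min(s,1-s)^2f'(s)^2ds$. After the change of variable $s=P_0(x)$ it gives, for locally Lipschitz $f$,

$$\operatorname{Var}f(X)\le C\sum_j\ell_j^2\,E[f'(X)^2;\,X\in K_j].\tag{8}$$

On each cell, let $\rho$ be the infimum of $p$ over that cell. Attach to $X$ a mark $\tau\in\{0,1\}$ with $P(\tau=1\mid X)=\rho(X)/p(X)$. On $\{\tau=1\}$ the variable $X$ then has the sub-density $\rho$, which is constant on cells and comparable to $p$.

**Lemma 6.** *Let $\psi=e^\phi$, where $\phi$ is convex on $\mathbb R$, $\phi'\in T$ and $E\psi(X)=1$. There are a number $\beta\ge0$ and functions $U,D$ of $(X,\tau)$, all depending measurably on $\psi$, such that $|D|\le1$ and:*

*(a) $E[f(X+\varepsilon U)(1-\varepsilon D)]=Ef(X)$ for all measurable $f\ge0$ and $|\varepsilon|<1$;*

*(b) $E[\psi(X)D]=E[\psi(X)D^2]=\beta$;*

*(c) $E\psi(X)^r\le1+C_0\beta$, where $C_0$ depends only on $p$ and $T$.*

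**Proof.** Let $m_j^-$ and $m_j^+$ be the integrals of $\psi\rho$ over the left and right halves of $K_j$. Put

$$\alpha_j:=\frac{m_j^+-m_j^-}{m_j^++m_j^-},\qquad\beta:=\sum_j\alpha_j^2(m_j^++m_j^-).$$

Define $V(x):=\alpha_j\operatorname{dist}(x,\partial K_j)$ on $K_j$, and set $U:=\tau V(X)$ and $D:=-\tau V'(X)$.

The map $x\mapsto x+\varepsilon V(x)$ is an increasing bijection of each cell, and $\rho$ is constant there. This gives (a). On $\{\tau=1\}$, the variable $D$ equals $-\alpha_j$ on the left half of $K_j$ and $\alpha_j$ on the right half. This gives (b).

For (c), put $s_j:=\ell_j\sup_{K_j}|\phi'|\le C$. By convexity, either $\phi'\ge s_j/\ell_j$ throughout $K_{j+1}$, or $\phi'\le-s_j/\ell_j$ throughout $K_{j-1}$. In the first case,

$$\alpha_{j+1}\ge\tanh\big(s_j\ell_{j+1}/(4\ell_j)\big)\ge cs_j.$$

In the second case, $\alpha_{j-1}\le-cs_j$ in the same way. By (7) and the Lipschitz property of $\phi$, we have $m_{j\pm1}^++m_{j\pm1}^-\ge cE[\psi(X);X\in K_j]$. Applying (8) to $\sqrt\psi$, and using $E\psi(X)=1$, we get

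$$E\big(\sqrt{\psi(X)}-1\big)^2\le2\operatorname{Var}\sqrt{\psi(X)}\le C\sum_js_j^2E[\psi(X);X\in K_j]\le C\beta.$$

The Lipschitz property and $E\psi(X)=1$ also give $\psi(y_0)\le\psi_0$ for a constant $\psi_0\ge4$. Writing $\psi$ for $\psi(X)$,

$$E\psi^r-1=E[\psi^r-1-r(\psi-1)]\le CE(\sqrt\psi-1)^2+E[\psi^r;\psi>\psi_0].$$

The set $\{x:\psi(x)>\psi_0\}$ consists of at most two half-lines, one on each side of $y_0$. If $(y,\infty)$ is the right one, its contribution is at most

$$\psi_0^r\,E[e^{rt_+(X-y)};X>y]\le CP(X>y).$$

Indeed $p\asymp p_0$, and under $p_0$ the excess over $y\ge y_0$ is stochastically smaller than the excess over $y_0$, by log-concavity. The left half-line is treated in the same way, with $t_-$. Finally $P(\psi>\psi_0)\le E(\sqrt\psi-1)^2\le C\beta$, which proves (c). ∎

### 6.2 Proof of Theorem 1

Drop the index $j$, and mark the variables $X_1,\dots,X_n$ independently as above. Put $Z:=\lambda(F-x)$, so that $Ee^Z=e^{-R}$. Define the probability $Q$ by $dQ=e^{Z+R}dP$, and set

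$$\psi_i(y):=\frac{E[e^Z\mid X_1,\dots,X_{i-1},X_i=y]}{E[e^Z\mid X_1,\dots,X_{i-1}]}.$$

Mixtures of log-convex functions are log-convex, and the slopes of $\log\psi_i$ lie in $T$. So Lemma 6 applies to $\psi_i$ and gives $\beta_i,U_i,D_i$, where $\beta_i$ depends only on $X_1,\dots,X_{i-1}$.

We have $\prod_i\psi_i(X_i)=e^{Z+R}$. Under $Q$, given the preceding pairs, the law of $(X_i,\tau_i)$ has density $\psi_i(X_i)$ with respect to its law under $P$.

**Step 1: the sum of the $\beta_i$ is large.** By Lemma 6(c) and successive conditioning,

$$E_Q\exp\Big((r-1)(Z+R)-C_0\sum_i\beta_i\Big)\le1.$$

With $B:=(r-1)R/(4C_0)$, Markov's inequality gives

$$Q\Big(Z>-R/2,\ \sum_i\beta_i<B\Big)\le e^{-(r-1)R/4}.\tag{9}$$

**Step 2: a stopped perturbation.** Recursively, let $t_i$ be the largest number in $[0,1]$ with $\sum_{l\le i}t_l\beta_l\le B$. It depends only on $X_1,\dots,X_{i-1}$. When $\sum_i\beta_i\ge B$, we have $\sum_it_i\beta_i=B$. Put

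$$\bar D:=\sum_it_iD_i,\qquad\Sigma:=\sum_it_i^2D_i^2,\qquad W:=\sum_it_iU_i\,\partial_iZ.$$

For $|s|\le1$, Lemma 6(b) bounds the conditional $Q$-expectation of $e^{st_iD_i}$ by $e^{(s+s^2)t_i\beta_i}$. It bounds that of $e^{t_i^2D_i^2}$ by $e^{2t_i\beta_i}$. Hence, for fixed $\eta\in(0,1/4)$,

$$Q\Big(\Big|\bar D-\sum_it_i\beta_i\Big|>\eta B\Big)\le2e^{-\eta^2B/4},\qquad Q(\Sigma>4B)\le e^{-2B}.\tag{10}$$

Let $|\varepsilon|\le1/2$, and let $Z_\varepsilon$ be the value of $Z$ at the point $(X_i+\varepsilon t_iU_i)_{i\le n}$. Apply Lemma 6(a) to the last coordinate, then to the preceding one, and so on. For $f\geq0$ this gives

$$Ef(Z)=E\Big[f(Z_\varepsilon)\prod_i(1-\varepsilon t_iD_i)\Big].$$

Convexity gives $Z_\varepsilon\ge Z+\varepsilon W$ for both signs of $\varepsilon$. Also $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$. Thus, for every nondecreasing $f\ge0$,

$$Ef(Z)\ge E\big[f(Z+\varepsilon W)\,e^{-\varepsilon\bar D-\varepsilon^2\Sigma}\big].\tag{11}$$

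**Step 3: $W$ is concentrated.** With $f=\exp$, inequality (11) becomes

$$E_Q\,e^{\varepsilon(W-\bar D)-\varepsilon^2\Sigma}\le1.$$

Taking $\varepsilon=\pm\eta/8$, we obtain $Q(|W-\bar D|>\eta B,\ \Sigma\le4B)\le2e^{-\eta^2B/16}$. Let

$$\Gamma:=\{|\bar D-B|\le\eta B,\ |W-B|\le2\eta B,\ \Sigma\le4B\}.$$

Together with (9) and (10), the last bound gives $Q(\Gamma^c,\,Z>-R/2)\le6e^{-c\eta^2R}$. For fixed real $y$ and large $R$, it follows that

$$P(\Gamma^c,\,Z>y)\le6e^{-y-R-c\eta^2R}=o\big(P(Z>0)\big),\tag{12}$$

where the last step uses (5).

**Step 4: conclusion.** Fix real $y,z$, and let $s$ solve $s-2\eta|s|=z-y$. Use (11) with $\varepsilon=s/B$ and $f=\mathbf 1_{(z,\infty)}$. On $\Gamma\cap\{Z>y\}$ we have $Z+\varepsilon W>z$. By (12),

$$P(Z>z)\ge e^{-s-\eta|s|-4s^2/B}\Big(P(Z>y)-o\big(P(Z>0)\big)\Big).$$

Let $j\to\infty$ and then $\eta\to0$. The choice $(y,z)=(0,h)$ gives $\liminf P(Z>h)/P(Z>0)\ge e^{-h}$. The choice $(y,z)=(h,0)$ gives the matching upper bound. ∎

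### 6.3 Logarithmic bounds for clusters

Note that $G_k$ is stochastically smaller than $M_{L,k}$ when $L\ge2k$. The function $J$ of the next lemma is identified with that of Proposition 2 in Section 6.4.

**Lemma 7.** *There is a convex nondecreasing function $J\ge0$ on $(-\infty,x^*)$ with $I-\log\kappa\le J\le I$ and $P(G_k>ka)\ge e^{-kJ(a)+o(k)}$. With $\Lambda(t)=\sup_a(ta-J(a))$, it satisfies*

$$Ee^{tM_{L,k}}\le L^d\exp\big(k\Lambda(t)+C\Delta(k)\big)\qquad(t\ge0).\tag{13}$$

*Fix $J_0<\infty$. If $0<J(a)\le J_0$ and $\lambda$ is a subgradient of $J$ at $a$, then $\lambda$ lies in a fixed compact subset of $\mathcal D$, and for $k\ge2$,*

$$P\big(G_k>ka-C_1\Delta(k)/\lambda\big)\ge\exp\big(-kJ(a)-C_1\Delta(k)\big),\tag{14}$$

*where $C_1$ does not depend on $a$, $\lambda$ or $k$.*

The proof combines classical devices: the bridges of Hammersley and Welsh [15], the splitting of trees as in [19], the van den Berg–Kesten argument [4], and a doubling argument in the manner of [1].

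**Step 1: bridges.** Call the first coordinate of a site its *level*. A *bridge from $x$ to $y$* is a cluster in which $x$ has the lowest level and $y$ the highest, ties being allowed. In the path case, $x$ and $y$ must also be the ends of the path. Let $Y_{m,z}$ be the largest weight of a bridge of size $m$ from $0$ to $z$, when one exists.

Two bridges joined by a step $e_1$ lie in disjoint slabs and form a bridge. So, for independent variables on the left,

$$Y_{m,z}+Y'_{m',z'}\le_{\rm st}Y_{m+m',\,z+z'+e_1}.\tag{15}$$

By Fekete's lemma we may define

$$J(a):=\lim_m-\frac1m\log\max_zP(Y_{m,z}\ge ma),$$

and the limit is also the infimum. This function is nondecreasing and, by (15), midpoint convex, so it is convex. A straight segment gives $J\le I$, and the union bound gives $J\ge I-\log\kappa$. Since $G_k\ge Y_{k,z}$, the rough lower bound on $P(G_k>ka)$ follows.

By (15) and Cramér's theorem, the upper-tail Cramér transform of $Y_{m,z}$ at $ma$ is at least $mJ(a)$. Legendre duality then gives

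$$Ee^{tY_{m,z}}\le e^{m\Lambda(t)}\qquad(t\ge0).\tag{16}$$

In particular $\log Ee^{tX}\le\Lambda(t)$, so every subgradient of $J$ belongs to $\mathcal D$. The subgradients in the lemma therefore lie in $(0,\lambda_1]$, where $\lambda_1\in\mathcal D$ is a subgradient at the point where $J=J_0+1$.

**Step 2: decomposition into bridges.** Put $\nu(n):=\log n$ for animals and $\nu(n):=\sqrt n$ for paths. We claim that a cluster of size $n\geq2$ can be enumerated so that every block of consecutive sites is a disjoint union of at most $C\nu(n)$ bridges.

Every animal is a bridge. Removing a suitable edge of a spanning tree splits it into two animals, each of size at least $(n-1)/(2d)$. List one before the other and iterate. This gives a binary hierarchy of depth $O(\log n)$, and every block is a union of $O(\log n)$ of its members.

Enumerate a path in its natural order, so that each block is a path. Cut a block just after its last visit to its lowest level. Read away from the cut, each part starts at an extreme level of its own. Cut such a part just after its last visit to the opposite extreme level. The piece removed is a bridge. The remainder starts at an extreme level of its own and meets fewer levels. Iterating, the bridges of each part have strictly decreasing widths, so there are $O(\sqrt n)$ of them. This proves the claim.

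For a cluster containing a given site, the sizes and end sites of $O(\nu(n))$ such bridges can be chosen in at most $e^{C\Delta(n)}$ ways.

**Step 3: disjoint sets.** Let $\mathcal F_1,\dots,\mathcal F_l$ be finite families of finite sets, and let $\Phi\ge0$ be nondecreasing in each argument. Then

$$E\max_{A_i\in\mathcal F_i\text{ disjoint}}\Phi\big(S(A_1),\dots,S(A_l)\big)\le E\,\Phi(M_1,\dots,M_l),\tag{17}$$

where the $M_i$ are independent and $M_i$ has the law of $\max_{\mathcal F_i}S$.

To see this, give each family its own copy of $X_v$, one site at a time. Given the other variables, the maximum has the form $\max_if_i(X_v)$ with nondecreasing $f_i$. It becomes $\max_if_i(X_v^{(i)})$, which is stochastically larger. At the end, drop the disjointness constraint.

Now sum over the decompositions of Step 2, and use (17) and (16). This proves (13).

**Step 4: the lower bound.** Fix $\eta\in(0,1)$ with $(1+\eta)\lambda_1\in\mathcal D$. Define the increasing functions

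$$\varphi(s):=e^{\lambda s-\eta\lambda|s|},\qquad\chi(s):=e^{\lambda s+\eta\lambda|s|},$$

and put $\Psi_m:=\max_zE\varphi(Y_{m,z}-ma)$. Since $a$ stays bounded, $E\chi(X-a)\le C$.

Take a bridge of size $2m+2$, enumerate it as in Step 2, and read the enumeration cyclically. Let $\xi_i$ be its weights minus $a$. The difference between the sums over two complementary arcs of length $m+1$ changes sign after half a turn. At a change of sign we find two opposite terms $\xi,\xi'$ such that the sums $S_1,S_2$ over the two remaining arcs satisfy $|S_1-S_2|\le|\xi-\xi'|$.

Write $\bar S:=S_1+S_2+\xi+\xi'$. Then $|S_1|+|S_2|\le|\bar S|+|\xi|+|\xi'|$, and hence

$$\varphi(\bar S)\le\varphi(S_1)\varphi(S_2)\chi(\xi)\chi(\xi').$$

Each remaining arc has $m$ sites and is a disjoint union of $O(\nu(m))$ bridges. Sum over the sizes and end sites of these bridges and over the two special sites. Apply (17), and reassemble each arc by (15). For $m\ge2$ this gives

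$$\Psi_{2m+2}\le e^{C\Delta(m)}\Psi_m^2.$$

Iterate along $m_i=2^i(k+2)-2$. We have $\Psi_m\ge e^{-mJ(a)+o(m)}$ and $\sum_i2^{-i}\Delta(m_i)\le C\Delta(k)$. Therefore $\Psi_k\ge e^{-kJ(a)-C\Delta(k)}$.

For the maximizing $z$, put $Z:=\lambda(Y_{k,z}-ka)$. Since $\lambda a-\Lambda(\lambda)=J(a)$, the last bound and (16) read

$$Ee^{Z-\eta|Z|}\ge e^{-kJ(a)-C\Delta(k)},\qquad Ee^Z\le e^{-kJ(a)}.$$

For a large constant $C'$, the event $|Z|\ge C'\Delta(k)$ thus contributes at most half of the first expectation. Consequently

$$P\big(|Z|<C'\Delta(k)\big)\ge\tfrac12e^{-kJ(a)-(C+C')\Delta(k)},$$

which proves (14). ∎

### 6.4 Proof of Proposition 2

Apply (13) at a subgradient of $J$ at $a$. With the rough lower bound of Lemma 7, this shows that $-k^{-1}\log P(G_k>ka)\to J(a)$.

By (7) and (8), the law of $X$ satisfies a Poincaré inequality. For such laws, Bobkov and Ledoux [6] proved that

$$P(|F-EF|\ge s)\le2e^{-c\min(s,\,s^2/k)}$$

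whenever $\max_i|\partial_iF|\le1$ and $\sum_i(\partial_iF)^2\le k$. Apply this to $G_k$. It gives $J(a)>0$ for $a>\liminf EG_k/k$, and $J(a)=0$ for $a<\limsup EG_k/k$. Hence $\gamma$ exists and $\{J=0\}=(-\infty,\gamma]$.

Let $\gamma<a<x^*$, and let $\lambda$ be any subgradient at $a$. By (13), condition (5) holds for $G_k$ at $x=ka$. By Theorem 1, the overshoot converges to the exponential law with rate $\lambda$. This limit determines $\lambda$, so the subgradient is unique. A differentiable convex function is continuously differentiable. ∎

### 6.5 Proof of Theorem 3

**Step 1: reduction to one tile.** This step is also used for Theorems 4 and 5. Put $L:=k^2=o(N)$ and $F:=M_{L,k}$. Suppose that, for some $b$ and $\lambda$ depending on $N$,

$$(N/L)^d\,P(F>b+h/\lambda)\to e^{-h}\qquad\text{for all }h.\tag{18}$$

Tile $\mathbb Z^d$ by cubes of side $L$, with a uniform random offset. The optimal cluster meets more than one tile with probability at most $dk/L\to0$. Fix an offset for which this bound holds.

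The large cube contains $(1+o(1))(N/L)^d$ complete tiles, whose maxima are independent copies of $F$. It meets $o((N/L)^d)$ other tiles, and by (18), with probability tending to $1$, none of these has a maximum above $b+h/\lambda$. It follows that

$$P(M_{N,k}\le b+h/\lambda)\to\exp(-e^{-h}).$$

Letting $h\to-\infty$, we also see that, with probability tending to $1$, the optimal cluster is that of the best complete tile.

**Step 2: the Chernoff bound is accurate at $b_N$.** Write $\Delta=\Delta(k)$. Define $a'$ by $kJ(a')=d\log N-C_2\Delta$, and put $\lambda':=J'(a')\le\lambda_N$. The values $J(a_N)$ are bounded. If $C_2$ is large, (14) and (4) give

$$b_N\ge ka'-C_1\Delta/\lambda'.\tag{19}$$

By (13),

$$d\log N-O(\Delta)\le\lambda'b_N-\log Ee^{\lambda'F}\le-\log P(F>b_N)\le d\log N.$$

So Theorem 1 gives (18) with $b=b_N$ and $\lambda=\lambda'$.

**Step 3: identification of the constants.** Consider the level $x:=ka_N-C_1\Delta/\lambda_N$. By (14), $-\log P(F>x)\le d\log N+O(\Delta)$. For both $t=\lambda_N$ and $t=\lambda'$, inequality (13) gives

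$$tx-\log Ee^{tF}\ge d\log N-O(\Delta);$$

for $t=\lambda'$ we use $a'\le a_N$ and $\lambda'\le\lambda_N$. Theorem 1 therefore applies at $x$ with either value of $t$. This forces $\lambda'/\lambda_N\to1$, and (6) follows.

By convexity, $\lambda'k(a_N-a')\le C_2\Delta$. With (19) this gives $b_N\ge ka_N-O(\Delta/\lambda_N)$. The matching upper bound follows from (4) and from (13) with $t=\lambda_N$. ∎

### 6.6 Proof of Theorem 4

Keep $L$ and $F$, and drop the index $N$ from $a,b,\lambda,\sigma$. Since $P(X>a)^k\le(L/N)^d$, we have $a\to x^*$ and $\lambda\to\sup\mathcal D$.

Let $\pi$ be the density of $(X-a)/\sigma$ under the tilted law. It is log-concave with mean $0$ and variance $1$. Such densities satisfy, with absolute constants [25, Section 5],

$$\pi(y)\le Ce^{-c|y|}\ \text{ for all }y,\qquad\pi\ge c\ \text{ on }[-c,c].\tag{20}$$

Since $\int e^{-\lambda\sigma y}\pi(y)\,dy=e^{I(a)}\to\infty$, the product $\lambda\sigma$ stays bounded away from $0$.

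Let $A$ be a cluster of size $k$ in the tile. Let $P_A$ be the law in which only the weights of $A$ are tilted, and let $\Omega_A:=\{S(A)=F\}$. Let $f_A$ be the sub-density of $(S(A)-b)/\sigma$ on $\Omega_A$ under $P_A$. The set $\Omega_A$ is convex, and marginals of log-concave functions are log-concave [26]. So $f_A$ is log-concave. By (20), $f_A\le C$.

**Step 1: a sufficient condition for optimality.** Let $O_A(u)$ be the event that $S(A')\le u|A'|$ for every connected set $A'$ in the tile which is disjoint from $A$ and either is adjacent to $A$ or has size $k$. This event does not depend on the weights of $A$. If $\delta:=\kappa e^{-I(u)}\le1/4$, the union bound and Harris's inequality for decreasing events give

$$P(O_A(u))\ge(1-2\delta)^{2dk}(1-L^d\delta^k).\tag{21}$$

Suppose that $O_A(u)$ holds and all weights of $A$ exceed $u$. For any competitor $A''$, the event $O_A(u)$ applies to each component of $A''\setminus A$. Thus $S(A''\setminus A)\le u|A''\setminus A|\le S(A\setminus A'')$, and $\Omega_A$ holds.

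**Step 2: $f_A$ is flat.** Fix a small $\eta>0$. Then fix $u<x^*$ so that (21) is at least $e^{-\eta^2k}$ for large $N$.

Tilt the weights of $A$ further by $\pm2\eta/\sigma$. By (20), the standardized weights then have mean $\pm2\eta+O(\eta^2)$ and bounded variance. The event $\{X\le u\}$ has probability at most $e^{\lambda u}/Ee^{\lambda X}\to0$ under the first tilt. By the Cauchy–Schwarz inequality, its probability also tends to $0$ under the second. Conditioning each weight to exceed $u$ therefore costs a factor $e^{-o(k)}$ and changes the standardized mean by $o(1)$. Chebyshev's inequality and removal of the second tilt give, for large $N$,

$$P_A\Big(\min_{v\in A}X_v>u,\ \ \pm\frac{S(A)-b}\sigma\in[\eta k,3\eta k]\Big)\ge e^{-7\eta^2k}.$$

By Step 1, $f_A\ge e^{-9\eta^2k}$ at some point of each interval $\pm[\eta k,3\eta k]$. By log-concavity, the same holds throughout $[-\eta k,\eta k]$. As $f_A\le C$, the slopes of $\log f_A$ on $[-\eta k/2,\eta k/2]$ are $O(\eta)$. Since $\eta$ is arbitrary, we obtain, uniformly in $A$,

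$$f_A(z)\le f_A(0)e^{o(1)|z|}\ \text{ for all }z,\qquad f_A(z)\sim f_A(0)\ \text{ for bounded }z.$$

Removing the first tilt gives

$$P(\Omega_A,\,F>b+y)=e^{-kI(a)}\int_{y/\sigma}^\infty e^{-\lambda\sigma z}f_A(z)\,dz.$$

Sum over $A$, and recall that $\lambda\sigma\ge c$. Dominated convergence gives (18), which proves (i). The same formula gives

$$P(F>b+y)\le Ce^{-\lambda y+o(1)|y|/\sigma}\,P(F>b)\qquad\text{for all }y.\tag{22}$$

**Step 3: localization.** Fix $h$ and put $x:=b+h/\lambda$. For a site $v$ of the tile, let $F_v:=\max_{A\ni v}S(A\setminus\{v\})$, which is independent of $X_v$. We have $F\ge X_v+F_v$, with equality when $v$ belongs to the optimal cluster $A^*$ of the tile.

By (20), $p(y+t)\le Ce^{-\lambda t-c|t|/\sigma}p(y)$ whenever $|y-a|\le c\sigma$. With (22), this gives

$$\begin{aligned}
P(F>x,\ v\in A^*,\ |X_v-a-t|\le c\sigma)&\le Ce^{-\lambda t-c|t|/\sigma}P(X_v+F_v>x-t)\\
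&\le C_h\,e^{-c|t|/(2\sigma)}P(F>b).
\end{aligned}$$

Sum over the $k^{2d}$ sites and over $t\in c\sigma\mathbb Z$ with $|t|\ge\epsilon_N-c\sigma$. If $C_d$ is large, the total is $o(P(F>b))$. So, with probability tending to $1$, every complete tile whose maximum exceeds $x$ has a localized optimal cluster. Letting $h\to-\infty$ proves (ii).

**Step 4: the shape.** Steps 2 and 3 also apply, with the same $a$ and $b$, when $A$ is the only competitor. So, given $S(A)>x$, all weights of $A$ exceed $u:=a-\epsilon_N$ with probability tending to $1$. Under the hypothesis of (iii), $k\delta\to0$ in (21), and hence $P(O_A(u))\to1$. By Step 1, uniformly in $A$,

$$P(\Omega_A,\,F>x)\sim P(S(A)>x).$$

Each shape has $(1+o(1))L^d$ translates in the tile. With (4), this gives the formula for $b_N$.

Now let $\mathcal E_N$ be any sets of shapes whose proportion tends to some $\varrho$. Then

$$(N/L)^d\,P\big(F>b+h/\lambda,\ \text{the shape of }A^*\text{ is in }\mathcal E_N\big)\to\varrho e^{-h}.$$

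The normalized maxima of the complete tiles, marked by membership of the shape in $\mathcal E_N$, therefore converge to a Poisson process with independent marks. So the optimal shape lies in $\mathcal E_N$ with probability tending to $\varrho$. This holds along every subsequence and for every choice of $\mathcal E_N$, which gives convergence in total variation. ∎

### 6.7 Proof of Theorem 5

By Lemma 7, $\log Ee^{tX}\le\Lambda(t)\le\log Ee^{tX}+\log\kappa$. The convex function $\Lambda(t)-tu$ vanishes at $0$, equals $-J(u)<0$ at $t=J'(u)$, and tends to infinity as $t\uparrow\sup\mathcal D$. It therefore has a unique positive root $\theta$, and $\theta\in\mathcal D$.

Since $J\ge\max(0,I-\log\kappa)$, the supremum defining $\Lambda(\theta)$ is attained at some $a_*$. Then $J(a_*)=\theta(a_*-u)$. As $J\ge0$ and $J(u)>0$, we get $a_*>u$ and $J'(a_*)=\theta$.

Put $k:=\lceil C_3\log N\rceil$, with $C_3$ large. By (13) with $t=J'(u)$, the probability that some cluster of size greater than $k$ in the large cube has $S(A)\ge u|A|$ is at most

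$$N^d\sum_{m>k}e^{-mJ(u)+C\Delta(m)}\to0.$$

Let $F$ be the maximum of $S(A)-u|A|$ over clusters of size at most $k$ in a cube of side $L=k^2$. Define $\tilde b_N$ by $P(F>\tilde b_N)=(L/N)^d$. Summing (13) over the sizes gives $Ee^{\theta F}\le e^{C\Delta(k)}$. Hence $\theta\tilde b_N\le d\log N+O(\Delta(k))$.

For $2\le m\le k$, inequality (14) at $a_*$ gives

$$P\big(\theta F>mJ(a_*)-C_1\Delta(k)\big)\ge e^{-mJ(a_*)-C_1\Delta(k)}.$$

Choose $m$ with $mJ(a_*)=d\log N-C_4\Delta(k)+O(1)$, where $C_4$ is large. This yields $\theta\tilde b_N\ge d\log N-O(\Delta(k))$.

Thus $\tilde b_N$ has the stated form, and (5) holds for the convex function $F$ with $x=\tilde b_N$ and $\lambda=\theta$. Theorem 1 gives (18). The tiling argument of Section 6.5 then gives the Gumbel law for the maximum over clusters of size at most $k$. That maximum tends to infinity in probability, so it equals $H_N$ with probability tending to $1$. ∎
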